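\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}

\title{Unique continuation at one time for the Kolmogorov equation with a potential: two Gevrey thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $L^2$ solutions of the Kolmogorov equation in the whole space. We determine the nonempty open sets from which unique continuation at one time holds for all time-dependent potentials that are uniformly Gevrey of order $s$ in $(x,v)$. For $s=1$, every such set works. For $1<s\le2$, a set works if and only if its projection on the position space is dense. For $s>2$, only dense sets work: a small, smooth, real potential can make a solution nonzero and compactly supported at a positive time. For bounded potentials that are uniformly Gevrey of order $2$ in $x$ alone, we also prove a H\"older observation estimate at one time, from sets containing uniformly spread balls along every velocity fibre.

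\medskip
\noindent\textbf{R\'esum\'e.}
Nous d\'eterminons les ouverts \`a partir desquels la continuation unique \`a un instant donn\'e a lieu pour les solutions $L^2$ de l'\'equation de Kolmogorov, pour tout potentiel d\'ependant du temps et uniform\'ement Gevrey d'ordre $s$ en $(x,v)$. La r\'eponse change en $s=1$ et en $s=2$.
\end{abstract}

\section{Introduction and the main results}

Let $d\ge1$ and $T>0$. We study the Kolmogorov equation with a bounded potential $V=V(t,x,v)$:
\begin{equation}\label{K}
\begin{cases}
(\partial_t+v\cdot\nabla_x-\Delta_v)g=Vg, &(t,x,v)\in(0,T)\times\R^d\times\R^d,\\
g(0)=g_0\in L^2(\R^{2d}).
\end{cases}
\end{equation}
The Duhamel formula gives a unique solution $g\in C([0,T];L^2(\R^{2d}))$, and $\nabla_vg\in L^2((0,T)\times\R^{2d})$. We write $z=(x,v)$, and $\zeta=(\xi,\eta)$ for the dual variable. The norm of $L^2(\R^{2d})$ is $\|\cdot\|$, and $B_r$ is the ball of $\R^d$ with centre $0$ and radius $r$.

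\begin{definition}
An open set $\omega\subset\R^{2d}$ is an \emph{observability open set} (see \cite{RM}) if there are $\delta,r>0$ such that each $z\in\R^{2d}$ lies within distance $\delta$ of a point $z'$ with $B(z',r)\subset\omega$. We call it \emph{fibred} if $z'$ can always be chosen with the same position $x$ as $z$.
\end{definition}

A product $\omega_x\times\omega_v$ can be fibred only if $\omega_x=\R^d$, but many sets that are not products are fibred. For $d=1$, discs of any fixed radius centred at the points $(j+\sqrt2k,k)$, $j,k\in\mathbb Z$, form a fibred set. Small discs centred on $\mathbb Z^2$ do not.

For $V=0$, Le Rousseau and Moyano \cite{RM} proved observability from products of observability open sets. Zhang \cite{Z} removed the product structure and showed that a single time is enough for a H\"older estimate. For every observability open set $\omega$ and every $\alpha\in(0,1)$,
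\begin{equation}\label{Zh}
\|g(T)\|\le e^{\frac C\alpha(1+T^{-3})}\|g(T)\|_{L^2(\omega)}^{1-\alpha}\|g_0\|^\alpha .
\end{equation}
Later work on controllability covers quadratic operators, thick sets and moving sets \cite{BPS,BEP,AM}. Like \cite{Z}, it uses the explicit structure of these operators.

For the heat equation, estimates at one time are stable under bounded potentials. See \cite{EFV,PW} for local results and bounded domains, \cite{DWZ} for the whole space, and \cite{WZ} for measurable sets. We ask whether the same is true of \eqref{Zh}. The answer is no, and we find how much regularity of $V$ is needed.

For $s\ge1$ and $A>0$, let $G^s(A)$ be the set of measurable functions $V$ such that
\[
\|\partial_z^\beta V\|_{L^\infty((0,T)\times\R^{2d})}\le A^{|\beta|+1}(|\beta|!)^s\qquad\text{for all }\beta\in\mathbb N^{2d},
\]
and let $G^s=\bigcup_AG^s(A)$. The larger class $G^s_x(A)$ is defined in the same way, with derivatives in $x$ only. Our main result is the following classification.

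\begin{theorem}\label{main}
Let $T>0$ and $s\ge1$, and let $\omega\subset\R^{2d}$ be open and nonempty. Consider the property
\begin{equation}\tag{UC}
\text{for all }V\in G^s\text{ and }g_0\in L^2(\R^{2d}),\qquad g(T)=0\text{ in }\omega\ \Longrightarrow\ g(T)=0\text{ in }\R^{2d}.
\end{equation}
\begin{enumerate}
\item[(i)] If $s=1$, then {\rm(UC)} holds.
\item[(ii)] If $1<s\le2$, then {\rm(UC)} holds if and only if the projection of $\omega$ on $\R^d_x$ is dense.
\item[(iii)] If $s>2$, then {\rm(UC)} holds if and only if $\omega$ is dense in $\R^{2d}$.
\end{enumerate}
\end{theorem}

Thus, for $1<s\le 2$, the two lattices of small discs above behave in opposite ways, although \eqref{Zh} does not distinguish them. The positive part has a quantitative form.

\begin{theorem}\label{est}
Let $A>0$, and let $\omega$ be an observability open set with parameters $\delta,r$.
\begin{enumerate}
\item[(a)] Suppose that $\omega$ is fibred with these parameters. There are $C>0$ and $\alpha\in(0,1)$, depending only on $d,\delta,r,A$, such that for all $T>0$, $V\in G^2_x(A)$ and $g_0\in L^2(\R^{2d})$,
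\begin{equation}\label{holder}
\|g(T)\|\le e^{C(1+T+T^{-3})}\|g(T)\|_{L^2(\omega)}^{1-\alpha}\|g_0\|^\alpha .
\end{equation}
\item[(b)] For $V\in G^1(A)$, estimate \eqref{holder} holds even if $\omega$ is not fibred, with $C$ and $\alpha$ depending also on $T$.
\end{enumerate}
\end{theorem}

Part (a) requires no regularity in $t$ or $v$ and keeps the power $T^{-3}$ of \eqref{Zh}. It gives one exponent $\alpha$, not all of them. Part (b) is a routine consequence of analytic smoothing. The negative part of Theorem \ref{main} comes from the next result.

\begin{theorem}\label{cex}
Let $T,A,r>0$ and $s>1$. There are a real potential $V\in G^s(A)$, whose extension by zero belongs to $C^\infty(\R\times\R^{2d})$, and a real $g_0\in L^2(\R^{2d})$ such that
\[
g(T)\ge0,\qquad g(T)\not\equiv0,\qquad \operatorname{supp}g(T)\subset B_r\times\R^d .
\]
If $s>2$, they can be chosen so that $\operatorname{supp}g(T)\subset B_r\times B_r$.
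\end{theorem}

These potentials depend on time. When $d\ge2$, stability fails for a time-independent potential too. Write $z'=(x_2,\dots,x_d,v_2,\dots,v_d)$.

\begin{corollary}\label{aut}
Let $d\ge2$ and $T>0$, and let $\omega$ be the fibred set $\{|z'|>1\}$. There are a real smooth potential $V=V(x,v)$, bounded with all its derivatives, and solutions $g_k$ of \eqref{K} such that $\|g_k(0)\|$ is constant, $\|g_k(T)\|\to1$ and $\|g_k(T)\|_{L^2(\omega)}\to0$.
\end{corollary}

Some related results concern different questions. Backward uniqueness for Kolmogorov operators, under structural assumptions on the coefficients, is studied in \cite{WaZh,CXX}. There $g(T)$ is assumed to vanish everywhere. Koenig \cite{Ko} showed that slow decay of the $x$-frequencies obstructs null controllability for some variants of the free equation. Bahouri \cite{Ba} constructed smooth potentials that destroy unique continuation for sums of squares.

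Theorem \ref{est}(a) uses the Gaussian frequency function of Poon \cite{Po} (see also \cite{EFV,PW}), in the commutator form of \cite{BP}. The new point is the treatment of the transport term. For a solution of size $e^{-m}$, the argument runs over a time of order $1/m$, during which transport is harmless for frequencies $|\xi|\lesssim m^2$. This is the origin of the index $2$.

Theorem \ref{cex} uses a chain of plane waves, each dominant in turn, as in the classical nonuniqueness constructions \cite[Section 13.6]{H}. Here the waves hide the error made by repeatedly cutting off the Gaussian tails of a nonnegative solution. The main difficulty is to absorb this error into a real potential, across the zeros of the solution, with no loss in the Gevrey index. This is done in Section \ref{sec-cor}.

\section{A decay inequality}

Let $S(t)$ be the semigroup of \eqref{K} with $V=0$. As in \cite[Section 7.6]{H} and \cite{Z},
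\begin{equation}\label{free}
\widehat{S(t)f}(\xi,\eta)=\hat f(\xi,\eta+t\xi)\exp\Big(-\int_0^t|\eta+y\xi|^2\dd y\Big).
\end{equation}
We write $\varphi(D)$ for the Fourier multiplier with symbol $\varphi$. Time-dependent Fourier weights such as those below are standard for kinetic equations; see for instance \cite{MX}.

\begin{proposition}\label{decay}
\begin{enumerate}
\item[(a)] If $V\in G^2_x(A)$, then $\|e^{c|D_x|^{1/2}}g(T)\|\le e^{C(1+T+T^{-3})}\|g_0\|$, where $c,C>0$ depend only on $d,A$.
\item[(b)] If $V\in G^s(A)$ with $s\ge1$, then $\|e^{c|D|^{1/s}}g(T)\|\le C\|g_0\|$, where $c,C>0$ depend only on $d,s,A,T$. In particular $g(T)$ is smooth, and it is analytic if $s=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V\in G^s(A)$. We first show that there are $c_0,C_0>0$, depending only on $d,s,A$, such that for real $\varphi$ and almost every $t$,
\begin{equation}\label{mult}
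|\varphi(\zeta)-\varphi(\zeta')|\le c_0|\zeta-\zeta'|^{1/s}\ \ \forall\,\zeta,\zeta'
\quad\Longrightarrow\quad
\|e^{\varphi(D)}V(t)f\|\le C_0\|e^{\varphi(D)}f\|.
\end{equation}
Put $n=2d$, and let $P_k$ be the projection on the frequencies in $k+[0,1)^n$, $k\in\mathbb Z^n$. Take $\psi\in C_c^\infty((-2,2)^n)$ equal to $1$ near $[-1,1]^n$, and set $V_j=\psi(D-j)V$. Then $P_kVP_l=P_kV_{k-l}P_l$.

Suppose that $|j_i|=|j|_\infty\ge4$. The kernel of $\psi(\zeta-j)\zeta_i^{-N}$ has $L^1$ norm at most $C(N+1)^n(2/|j_i|)^N$, so that
\[
\|V_j\|_\infty\le CA(N+1)^n(2A/|j_i|)^N(N!)^s .
\]
Choosing $N$ to be the integer part of a small multiple of $|j|^{1/s}$, we get $\|V_j\|_\infty\le Ce^{-2c_0|j|^{1/s}}$ for all $j$. Young's inequality on $\ell^2(\mathbb Z^n)$ now gives \eqref{mult}. With $n=d$, the same proof applies when $V\in G_x^s(A)$ and $\varphi$ depends on $\xi$ only.

Suppose that weights $\varphi_t$, $0\le t\le T$, satisfy the hypothesis of \eqref{mult} and
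\begin{equation}\label{conj}
\|e^{\varphi_t(D)}S(t-t')f\|\le e^{1+b(t-t')}\|e^{\varphi_{t'}(D)}f\|,\qquad t'<t.
\end{equation}
Estimating each term of the iterated Duhamel series, we obtain
\[
\|e^{\varphi_T(D)}g(T)\|\le e^{1+(b+eC_0)T}\|e^{\varphi_0(D)}g_0\|.
\]

For (a), take $\varphi_t=c_1t|\xi|^{1/2}$ with $c_1=c_0/T$. The arithmetic-geometric mean inequality gives, for $\sigma>0$,
\[
c_1\sigma|\xi|^{1/2}\le1+c_1^4\sigma+\frac{\sigma^3|\xi|^2}{12}\le1+c_1^4\sigma+\int_0^\sigma|\eta+y\xi|^2\dd y .
\]
By \eqref{free}, inequality \eqref{conj} holds with $b=c_0^4T^{-4}$. This proves (a).

For (b), let $I_t(\zeta)=\int_0^t|\eta+y\xi|\dd y$ and $\varphi_t=c_2(1+I_t)^{1/s}$. Here $c_2\in(0,1]$ is small enough for \eqref{mult} to apply. With $\sigma=t-t'$,
\[
\varphi_t(\xi,\eta)-\varphi_{t'}(\xi,\eta+\sigma\xi)\le I_\sigma(\zeta)\le\sigma+\int_0^\sigma|\eta+y\xi|^2\dd y .
\]
So \eqref{conj} holds with $b=1$. Since $I_T$ is a norm on $\R^{2d}$, (b) follows.
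\end{proof}

Let $V\in G_x^2(A)$. Applying (a) at each time of $[T/2,T]$, we find $\Lambda\ge1$ and $C>0$, depending only on $d,A$, such that
\begin{equation}\label{gev}
\|\partial_{x_i}^kg(t)\|\le(\Lambda k^2)^k\mathcal M\qquad(k\ge0,\ 1\le i\le d,\ T/2\le t\le T),
\end{equation}
where $\mathcal M=e^{C(1+T+T^{-3})}\|g_0\|$ and $0^0=1$.

\section{A propagation inequality}

For an open set $Y\subset\R^{2d}$ and $a,b\ge0$, put $Y(a,b)=Y+\{|x|\le a,\ |v|\le b\}$. The next result gains a distance $\ell$ in velocity and loses a distance $\varepsilon$ in position. It is essential that $\ell$ does not depend on $\varepsilon$.

\begin{proposition}\label{prop}
Let $A>0$ and $\Lambda\ge1$. There is $\ell_0=\ell_0(d,\Lambda)\in(0,1]$ such that, for all $\ell\in(0,\ell_0]$ and $\varepsilon>0$, there is $m_0=m_0(d,A,\Lambda,\ell,\varepsilon)$ with the following property. Suppose that $|V|\le A$ and that the solution $g$ satisfies \eqref{gev} with $\mathcal M=1$. Then, for every open set $Y$ and every $m\ge m_0(1+1/T)$,
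\[
\|g(T)\|_{L^2(Y(0,2\ell))}\ge e^{-m}\quad\Longrightarrow\quad\|g(T)\|_{L^2(Y(\varepsilon,\ell))}\ge e^{-3m}.
\]
\end{proposition}

\begin{proof}
Throughout, $m_0$ is taken large enough. The constants $C_1,C_2$ depend only on $d,A,\varepsilon$.

\smallskip
\emph{Step 1. The weight.} Let $\log L=10^5$, and define $K$ by $\big(\cosh\frac{\varepsilon}{2\sqrt d}\big)^K=e^5$. Set
\[
h=\frac{\ell^2}m,\qquad\mu=Km,\qquad\sigma=T-t+h,\qquad
\Theta(t,z)=e^{-|v|^2/(8\sigma)}\prod_{i=1}^d(\cosh x_i)^{-\mu}.
\]
We work on $I=[T-(L-1)h,T]\subset(T/2,T]$, where $h\le\sigma\le Lh\le1$. On $I$,
\begin{equation}\label{theta}
\int\Theta^2\dd z\le1,\qquad\int_{|x|>\varepsilon/2}\Theta^2\dd z\le e^{-5m},\qquad|\partial_{x_i}^j\Theta|\le(\mu+2j)^j\Theta .
\end{equation}
For the last bound, write $\partial_{x_i}^j\Theta=p_j(\tanh x_i)\Theta$. Then $p_{j+1}(y)=-\mu yp_j(y)+(1-y^2)p_j'(y)$. So the sum of the moduli of the coefficients grows by a factor of at most $\mu+2j$ from $p_j$ to $p_{j+1}$.

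We treat all centres $z_0=(x_0,v_0)\in Y':=Y(\varepsilon/2,\ell/2)$ at once. Define
\[
w(t,z_0,z)=\Theta(t,z)\,g\big(t,x+x_0-(T-t)v_0,v+v_0\big).
\]
Norms and scalar products involving $w$ are those of $\mathcal H=L^2(Y'\times\R^{2d})$. Let $H(t)=\|w(t)\|^2$. Integrating first in $z_0$ and using \eqref{theta}, we get $H\le1$.

If $(x,v)\in Y(0,2\ell)$, then $(x,v')\in Y$ for some $v'$ with $|v-v'|\le2\ell$. The set $Y'$ contains all $z_0$ with $|x_0-x|\le\mu^{-1/2}$ and $|v_0-v'|\le\ell/2$. For these points, $\Theta(T,z-z_0)^2\ge e^{-1-25m/16}$. Hence
\begin{equation}\label{HT}
H(T)\ge c\,\mu^{-d/2}\ell^de^{-25m/16}e^{-2m}\ge e^{-4m}.
\end{equation}

\emph{Step 2. The frequency function.} The Kolmogorov operator commutes with the translations used to define $w$. Therefore $\partial_tw=-Pw+Xw+V_1w$, where
\[
P=-\Delta_v+\frac{|v|^2}{16\sigma^2},\qquad X=\frac1{2\sigma}\Big(v\cdot\nabla_v+\frac d2\Big)-v\cdot\nabla_x,\qquad|V_1|\le A+\sqrt d\,\mu|v| .
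\]
Here $V_1$ is the translated potential minus $\mu\sum_iv_i\tanh x_i$. The operator $P$ is symmetric, $X$ is antisymmetric, and a direct computation gives
\begin{equation}\label{comm}
\partial_tP+[P,X]=\sigma^{-1}P+2\nabla_x\cdot\nabla_v .
\end{equation}
Since $g,\nabla_xg,\nabla_vg\in L^2((T/2,T)\times\R^{2d})$ and $\Theta$ absorbs powers of $v$, we have $(\partial_t-\Delta_v)w\in L^2(T/2,T;\mathcal H)$. Parabolic regularity gives $\partial_tw,\Delta_vw\in L^2(I;\mathcal H)$. So $H$ and $\langle Pw,w\rangle$ are absolutely continuous on $I$, and the computations below hold almost everywhere.

Where $H>0$, put $N=\langle Pw,w\rangle/H$. We have $\||v|w\|^2\le16\sigma^2NH$ and $\mu\sigma\le KL$. Hence $\|V_1w\|^2\le C_1(1+N)H$. By \eqref{comm},
\begin{align*}
H'&=-2NH+2\re\langle V_1w,w\rangle,\\
HN'&=\sigma^{-1}NH-2\re\langle\nabla_xw,\nabla_vw\rangle-2\|(P-N)w\|^2+2\re\langle(P-N)w,V_1w\rangle .
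\end{align*}
It follows that
\begin{equation}\label{ode}
(\log H)'\le-N+C_2,\qquad N'\le\frac N\sigma+2\frac{\|\nabla_xw\|}{\|w\|}\sqrt N+C_2(1+N).
\end{equation}
We may assume that $C_2|I|\le1$. Integrate the first inequality backward from $T$, using \eqref{HT} and $H\le1$. This shows that $H\ge e^{-5m}$ on all of $I$, and that $\int_IN\dd t\le5m$. Since $\int_I\sigma^{-1}\dd t=\log L$, there is $t_*\in I$ with
\begin{equation}\label{tstar}
1+(\sigma N)(t_*)\le1+\frac{5m}{\log L}\le\frac m{64^2}.
\end{equation}

\emph{Step 3. The transport term.} Let $k=\lceil m\rceil$. By the Leibniz formula, \eqref{gev} and \eqref{theta},
\[
\|\partial_{x_i}^kw\|\le(\mu+2k+\Lambda k^2)^k\le(2\Lambda m^2)^k .
\]
We combine this with $\|\partial_{x_i}w\|\le\|w\|^{1-1/k}\|\partial_{x_i}^kw\|^{1/k}$ and $H\ge e^{-5m}$. This yields
\[
\|\nabla_xw\|\le\Xi\|w\|\quad\text{on }I,\qquad\Xi=2e^3\sqrt d\,\Lambda m^2 .
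\]
By \eqref{ode}, the function $y=(1+\sigma N)^{1/2}$ satisfies $y'\le\Xi\sqrt\sigma+C_2y/2$. Thus
\[
y(T)\le2\big(y(t_*)+\Xi(Lh)^{3/2}\big),\qquad\Xi(Lh)^{3/2}=2e^3\sqrt d\,\Lambda L^{3/2}\ell^3\sqrt m .
\]
Define $\ell_0$ by $2e^3\sqrt d\,\Lambda L^{3/2}\ell_0^3=1/64$. Then \eqref{tstar} gives $hN(T)\le m/256$.

\smallskip
\emph{Step 4. Conclusion.} The region $|v|>\ell/2$ contributes at most $64\ell^{-2}h^2N(T)H(T)\le H(T)/4$ to $H(T)$. By \eqref{theta} and \eqref{HT}, the region $|x|>\varepsilon/2$ contributes at most $e^{-5m}\le H(T)/4$. In the remaining region, $z+z_0\in Y(\varepsilon,\ell)$. Therefore
\[
\|g(T)\|^2_{L^2(Y(\varepsilon,\ell))}\ge H(T)/2\ge e^{-6m}.\qedhere
\]
\end{proof}

\section{A correction lemma}\label{sec-cor}

We start with a transformation of Appell type, which lets us work with bounded functions. Let $\Gamma$ be the fundamental solution of the free equation with pole at $(t,z)=(-1,0)$. It is a positive Gaussian in $z$, and $2\nabla_v\log\Gamma=-b_1(t)x-b_2(t)v$ with smooth scalar functions $b_1,b_2$. Define a $2\times2$ matrix $\Psi(t)$, acting on pairs $(x,v)$, by
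\[
\Psi'=-\Psi\begin{pmatrix}0&1\\b_1&b_2\end{pmatrix},\qquad\Psi(T)=\mathrm{Id},
\]
and let $(a_1,a_2)$ be its second column. Set
\begin{equation}\label{appell}
g(t,z)=\Gamma(t,z)\,u(t,\Psi(t)z),\qquad V(t,z)=W(t,\Psi(t)z).
\end{equation}
By the chain rule, the equation in \eqref{K} becomes
\begin{equation}\label{U}
\partial_tu=\sum_{i=1}^d\big(a_1(t)\partial_{x_i}+a_2(t)\partial_{v_i}\big)^2u+Wu .
\end{equation}
The coefficients are smooth on $[0,T]$, and
\begin{equation}\label{a}
a_1(t)=(T-t)+O((T-t)^2),\qquad a_2(t)=1+O(T-t).
\end{equation}

A \emph{free solution} will mean a real bounded solution of \eqref{U} with $W=0$. Its propagator $E(t,t')$ is the convolution with the centred Gaussian probability density $\gamma_{t,t'}$ given by
\[
\hat\gamma_{t,t'}=e^{-Q_{t,t'}},\qquad Q_{t,t'}(\zeta)=\int_{t'}^t|a_1(y)\xi+a_2(y)\eta|^2\dd y .
\]
For $t'<t\le T$ with $t'$ close to $T$,
\begin{equation}\label{Q}
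c(t-t')^3|\zeta|^2\le Q_{t,t'}(\zeta)\le C\big((T-t')^3|\xi|^2+(T-t')|\eta|^2\big).
\end{equation}
The upper bound follows from \eqref{a}. For the lower bound, take $\theta=a_1/a_2$ as the variable of integration. On an interval of length $l$ and centre $\theta_0$, the integral of $|\theta\xi+\eta|^2$ equals $l|\theta_0\xi+\eta|^2+l^3|\xi|^2/12$, which gives the claim.

The next lemma concerns a free solution that is close to the sum of a nonnegative solution and a plane wave. An error that is small compared with the wave can be almost erased by a small real potential with bounded spectrum. As in the method of Lebeau and Robbiano \cite{LR}, we act on low frequencies and let the high ones dissipate.

\begin{lemma}\label{corr}
Fix $p,b>0$, $K\ge1$ and $\epsilon\in(0,1/5)$. The following holds for all sufficiently large $\lambda$. Put
\[
\tau=\lambda^{-1/p},\qquad t_0=T-\tau,\qquad J=[t_0,t_0+2\tau\lambda^{-2\epsilon}],\qquad R=\lambda^{1/2+7\epsilon}\tau^{-3/2}.
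\]
Let $\zeta=(\xi,\eta)$ satisfy $K^{-1}\lambda/\tau\le|a_1\xi+a_2\eta|^2\le K\lambda/\tau$ on $J$, and let
\[
M(t,z)=m(t)\cos(\zeta\cdot z),\qquad m(t)=e^{-\lambda-Q_{t,t_0}(\zeta)} .
\]
Let $F,G$ be free solutions on $J$ with $0\le F\le1$, and let $u_0$ be a real function. Assume that
\[
\|(G-F-M)(t_0)\|_\infty\le e^{-(1+b)\lambda},\qquad\|u_0-G(t_0)\|_\infty\le e^{-(1+b)\lambda}.
\]
Then there is a real smooth $W$, with time support in the interior of $J$, such that the bounded solution of \eqref{U} with $u(t_0)=u_0$ satisfies $\|u-G\|_\infty\le e^{-K\lambda}$ at the right endpoint of $J$. Moreover,
\begin{equation}\label{Wb}
\|\partial_t^j\partial_z^\beta W\|_\infty\le C_j(2R)^{|\beta|}e^{-b\lambda/2}\qquad\text{for all }j,\beta,
\end{equation}
where $C_j$ depends only on $j,d,T,p,b,K,\epsilon$.
\end{lemma}

\begin{proof}
Set
\[
\rho=F+e^{-\lambda},\qquad\kappa=\exp(-\lambda^{1-\epsilon}),\qquad h=\tau\lambda^{-4\epsilon}.
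\]
The function $\rho$ is a free solution with $e^{-\lambda}\le\rho\le2$. By the maximum principle, $|G-F-M|\le e^{-b\lambda}\rho$ and $|G|\le2\rho$ on $J$.

Consider an interval $[t',t'']\subset J$ of length $h$, and suppose that
\[
|u-G|\le\vartheta\rho\quad\text{at time }t',\qquad\text{where }\vartheta\le e^{-b\lambda}.
\]
We shall construct $W$ on this interval, satisfying \eqref{Wb}, such that
\begin{equation}\label{gain}
|u-G|\le\kappa^{1/14}\vartheta\rho\quad\text{at time }t''.
\end{equation}
This is enough. Indeed, we start at $t_0$ with $\vartheta=e^{-b\lambda}$, repeat the construction $\lceil\lambda^{2\epsilon}\rceil$ times, and then take $W=0$. The final error is at most $2\exp(-\lambda^{1+\epsilon}/14)\le e^{-K\lambda}$.

\smallskip
\emph{Step 1. Two kernel bounds.} Let $\Pi_R=\varphi(D/R)$, where $\varphi$ is smooth, real and even, equals $1$ on the unit ball, and is supported in the ball of radius $2$. If $t_1,t_2\in J$ and $h/3\le t_2-t_1\le h$, then $\gamma=\gamma_{t_2,t_1}$ satisfies
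\begin{equation}\label{ker}
|\partial^\beta\gamma|*\rho(t_1)\le C_\beta\lambda^{C_\beta}\rho(t_2),\qquad\|(1-\Pi_{R/8})\gamma\|_{L^1}\le e^{-3\lambda}.
\end{equation}
To see this, let $\Sigma$ be the covariance matrix of $\gamma$. By \eqref{Q},
\[
|\partial^\beta\gamma|\le C_\beta h^{-3|\beta|/2}(1+|\Sigma^{-1/2}z|)^{|\beta|}\gamma .
\]
The part $|\Sigma^{-1/2}z|\le\lambda$ of the convolution obeys the first bound because $\gamma*\rho(t_1)=\rho(t_2)$. The other part is at most $C_\beta\lambda^{C_\beta}e^{-\lambda^2/4}$, and $\rho\ge e^{-\lambda}$.

For the second bound, we estimate the $L^1$ norm by the $H^{d+1}$ norm of the Fourier transform. By \eqref{Q}, the latter is at most $\lambda^Ce^{-ch^3R^2}$, and $h^3R^2=\lambda^{1+2\epsilon}$.

\smallskip
\emph{Step 2. The potential.} Let $U(t)=E(t,t')(u-G)(t')$, so that $|U|\le\vartheta\rho$. Let $\chi(t)\ge0$ be a rescaled copy of a fixed smooth function, with integral $1$ and support in the middle third of $[t',t'']$. Define
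\[
W_0=-\chi\,\frac{UG}{G^2+\kappa^2\rho^2},\qquad W=\Pi_RW_0 .
\]
Then
\begin{equation}\label{Wsize}
\|W_0(t)\|_\infty+\|W(t)\|_\infty\le C\chi(t)\vartheta/\kappa .
\end{equation}
Time derivatives of a free solution are combinations of its space derivatives. So \eqref{ker} gives, on the support of $\chi$,
\[
\vartheta^{-1}|\partial_t^jU|+|\partial_t^jG|+|\partial_t^j\rho|\le C_j\lambda^{C_j}\rho .
\]
Hence $|\partial_t^jW_0|\le C_j\lambda^{C_j}\kappa^{-2j-2}\vartheta\le C_j'e^{-b\lambda/2}$. Bernstein's inequality now yields \eqref{Wb}.

\smallskip
\emph{Step 3. The set where $G$ is small is thin.} Fix $t\in\operatorname{supp}\chi$, and let $Z_t=\{z:|G(t,z)|\le\sqrt\kappa\,\rho(t,z)\}$. We claim that
\begin{equation}\label{thin}
E(t'',t)\big[1_{Z_t}\rho(t)\big]\le\kappa^{1/13}\rho(t'').
\end{equation}
On $J$ we have $m\ge e^{-\lambda}\exp(-2K\lambda^{1-2\epsilon})\ge\kappa^{1/8}e^{-\lambda}$, so $\rho\le\kappa^{-1/8}(F+m)$. On $Z_t$ it follows that $|F+M|\le2\kappa^{3/8}(F+m)$. This forces $F\le2m$, and then
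\[
|F/m+\cos\theta|\le\kappa^{1/3},\qquad\theta=\zeta\cdot z .
\]
Since $F\ge0$, each point of $Z_t$ satisfies one of the two conditions
\begin{equation}\label{alt}
|\cos\theta|\le\kappa^{1/6},\qquad\text{or}\qquad F>0\ \text{ and }\ \Big|\log\frac F{m|\cos\theta|}\Big|\le2\kappa^{1/6}.
\end{equation}

Let $\Sigma$ be the covariance matrix of $\gamma_{t,t'}$, and put $\nu=\Sigma\zeta/(\zeta\cdot\Sigma\zeta)$. Then $\zeta\cdot\nu=1$ and
\[
\nu\cdot\Sigma^{-1}\nu=\frac1{2Q_{t,t'}(\zeta)}\le\frac{3K}2\lambda^{4\epsilon-1}\le\frac12 .
\]
Also $|\nu|\le1$, because $\Sigma\le\mathrm{Id}$ by \eqref{Q}.

The function $F(t)=\gamma_{t,t'}*F(t')$ is either identically zero or everywhere positive. In the second case, $e^{z\cdot\Sigma^{-1}z/2}F(t,z)$ is the Laplace transform of a positive measure, hence log-convex. Thus $\partial_\nu^2\log F\ge-1/2$.

Parametrize each line parallel to $\nu$ by $\theta$. Since $-(\log|\cos\theta|)''\ge1$, the logarithm in \eqref{alt} has second derivative at least $1/2$ between consecutive zeros of the cosine. So $Z_t$ meets each period of the line in a set of $\theta$-measure at most $C\kappa^{1/12}$.

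On a period, the supremum of a nonnegative smooth function $f$ is at most $\int(f+|\partial_\nu f|)\dd\theta$. Summing over the periods and using Fubini's theorem, we get
\[
\int_{Z_t}f\dd z\le C\kappa^{1/12}\int_{\R^{2d}}(f+|\nabla f|)\dd z .
\]
Apply this to $f=\gamma_{t'',t}(z_1-\cdot)\rho(t,\cdot)$, with $z_1$ arbitrary. By \eqref{ker}, used on $[t,t'']$ and on $[t',t]$, the right side is at most $C\kappa^{1/12}\lambda^C\rho(t'',z_1)$. This proves \eqref{thin}.

\smallskip
\emph{Step 4. The error at time $t''$.} By \eqref{Wsize}, $\int\|W\|_\infty\dd t\le C\vartheta/\kappa\le1$. The Duhamel formula and Gronwall's lemma, applied to $\|(u-G)/\rho\|_\infty$, give $|u-G|\le C\vartheta\kappa^{-1}\rho$ on $[t',t'']$. Since $U(t'')=\int\chi(t)E(t'',t)U(t)\dd t$, the Duhamel formula can be written as
\[
(u-G)(t'')=\int_{t'}^{t''}E(t'',t)\Big[\chi\,\frac{\kappa^2\rho^2U}{G^2+\kappa^2\rho^2}+W(u-G)+(W-W_0)G\Big]\dd t .
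\]
The first term in the bracket is bounded by $\chi\vartheta(\kappa+1_{Z_t})\rho$. By \eqref{thin}, it contributes at most $(\kappa+\kappa^{1/13})\vartheta\rho(t'')$. The second term contributes at most $C\vartheta^2\kappa^{-2}\rho(t'')\le\kappa\vartheta\rho(t'')$.

In the third term, split $G=\Pi_{R/8}G+(1-\Pi_{R/8})G$. On the support of $\chi$, the second piece is bounded by $4e^{-3\lambda}$, by \eqref{ker}. The spectrum of $(W-W_0)\Pi_{R/8}G$ lies outside the open ball of radius $3R/4$. On this function $E(t'',t)$ therefore coincides with $(1-\Pi_{R/8})E(t'',t)$, and \eqref{ker} applies again. So the third term contributes at most $Ce^{-3\lambda}\vartheta/\kappa\le\kappa\vartheta\rho(t'')$.

Adding the three contributions gives \eqref{gain}.
\end{proof}

\section{Proofs of Theorems \ref{main}--\ref{cex} and Corollary \ref{aut}}

We prove the estimates first and then construct the counterexamples. The classification and the corollary follow from these.

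\begin{proof}[Proof of Theorem \ref{est}]
(a) We may assume that $g(T)\ne0$ and that $\mathcal M=1$ in \eqref{gev}. Let
\[
Y=\{z:\operatorname{dist}(z,\R^{2d}\setminus\omega)>r/2\},\qquad\ell=\min\{\ell_0,r/4\}.
\]
For an integer $n\ge1$, put $\varepsilon=r/(4n)$ and $Y_j=Y(j\varepsilon,(n+1-j)\ell)$, $0\le j\le n$. Then $Y_n\subset\omega$. Proposition \ref{prop}, applied to the open set $Y(j\varepsilon,(n-1-j)\ell)$, carries a lower bound from $Y_j$ to $Y_{j+1}$. Hence, for $m\ge m_0(1+1/T)$,
\begin{equation}\label{chain}
\|g(T)\|_{L^2(Y(0,(n+1)\ell))}\ge e^{-m}\quad\Longrightarrow\quad\|g(T)\|_{L^2(\omega)}\ge e^{-3^nm}.
\end{equation}
This implication holds for any open set $\omega$ and any $r>0$.

Since $\omega$ is fibred, $Y(0,\delta)=\R^{2d}$. We fix $n$ with $(n+1)\ell\ge\delta$ and take $m=m_0(1+1/T)-\log\|g(T)\|$. Then \eqref{chain} gives
\[
\|g(T)\|\le e^{m_0(1+1/T)}\|g(T)\|_{L^2(\omega)}^{3^{-n}}.
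\]
Restoring $\mathcal M$, we obtain \eqref{holder} with $\alpha=1-3^{-n}$.

(b) We use the following form of \cite[Theorem 4]{AEWZ}. Suppose that $|\partial^\beta f|\le M|\beta|!\,\varrho^{-|\beta|}$ on $B(z,2R)$ for all $\beta$, and that $O\subset B(z,R)$ is a ball of radius $r$. Then
\[
\|f\|_{L^\infty(B(z,R))}\le C\|f\|_{L^1(O)}^{1-\alpha}M^\alpha,
\]
where $C>0$ and $\alpha\in(0,1)$ depend only on $d,R,r,\varrho$.

Take $R=\delta+r+\sqrt{2d}$. The balls $B(j,R)$, $j\in\mathbb Z^{2d}$, cover $\R^{2d}$, and each contains a ball of radius $r$ lying in $\omega$. Set
\[
M_j=\sup_\beta\frac{\varrho^{|\beta|}}{|\beta|!}\|\partial^\beta g(T)\|_{L^\infty(B(j,2R))}.
\]
For small $\varrho$, Proposition \ref{decay}(b) and the Sobolev inequality give $\sum_jM_j^2\le C\|g_0\|^2$. We apply the quoted inequality on each ball, square it, and sum over $j$ with H\"older's inequality. This gives \eqref{holder}.
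\end{proof}

\begin{proof}[Proof of Theorem \ref{cex}]
Choose $p\in(0,3)$ and $\epsilon\in(0,1/5)$ such that
\[
s':=\frac{p+3}{2p}+7\epsilon<s .
\]
If $s>2$, we can and do take $p<1$. In Lemma \ref{corr} we then have $R=\lambda^{s'}$.

\smallskip
\emph{Step 1. A chain of plane waves.} Let
\[
\psi(\sigma)=1-p\int_1^\sigma\big(p+2-(p+1)y\big)^2\dd y .
\]
At $\sigma=1$, the functions $\psi$ and $\sigma^{-p}$ have the same value and the same derivative. Their second derivatives there are $2p(p+1)$ and $p(p+1)$. So there are $q>1$ and $b\in(0,1/3)$ such that
\begin{equation}\label{tang}
\sigma^p\psi(\sigma)\ge1+3b\qquad\text{for }\sigma=q\text{ and }\sigma=1/q .
\end{equation}
Let $e_1$ be the first basis vector of $\R^d$. Put $\tau_n=q^{-n}$, $t_n=T-\tau_n$, $\lambda_n=\tau_n^{-p}$, and
\[
\zeta_n=(\xi_n,\eta_n)=\sqrt{p\lambda_n/\tau_n}\,\Big(-\frac{p+1}{\tau_n}\,e_1,\ (p+2)\,e_1\Big).
\]
From now on $n\ge n_0$, where $n_0$ is large. Consider the free solutions
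\[
M_n=m_n(t)\cos(\zeta_n\cdot z),\qquad m_n(t)=\exp\Big(-\lambda_n-\int_{t_n}^t|a_1\xi_n+a_2\eta_n|^2\dd y\Big).
\]
Let $t=T-\sigma\tau_n$ with $1/q\le\sigma\le q$. By \eqref{a},
\begin{equation}\label{rate}
|a_1\xi_n+a_2\eta_n|^2=\frac{p\lambda_n}{\tau_n}\big(p+2-(p+1)\sigma+O(\tau_n)\big)^2,
\end{equation}
and hence $\log m_n(t)=-\lambda_n(\psi(\sigma)+O(\tau_n))$. Since $\lambda_{n\pm1}=q^{\pm p}\lambda_n$, it follows from \eqref{tang} that
\begin{equation}\label{dom}
m_n(t_n)=e^{-\lambda_n},\qquad m_{n\pm1}(t_n)\le e^{-(1+2b)\lambda_n}.
\end{equation}
Thus, at time $t_n$, the wave $M_n$ has a much larger amplitude than both of its neighbours.

\smallskip
\emph{Step 2. Cutting off the tails.} Let $\gamma_n=\gamma_{t_{n+1},t_n}$ and
\[
\Omega_n=\big\{|x|\le C_*\tau_n^{(3-p)/2},\ |v|\le C_*\tau_n^{(1-p)/2}\big\}.
\]
By \eqref{Q}, the variances of $\gamma_n$ are $O(\tau_n^3)$ in $x$ and $O(\tau_n)$ in $v$. So we can fix $C_*$, independent of $n$, such that $\gamma_n$ has mass at most $e^{-2\lambda_{n+1}}$ outside $\Omega_n$.

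Fix $f\in C_c^\infty(B_{r/2}\times B_{r/2})$ with $0\le f\le1$ and $f(0)=1$. Define
\[
f_{n_0}=f,\qquad f_{n+1}=(1_{\Omega_n}\gamma_n)*f_n .
\]
Then $0\le f_n\le1$ and $\|\nabla f_n\|_\infty\le\|\nabla f\|_\infty$. Moreover,
\begin{equation}\label{tail}
\|f_{n+1}-\gamma_n*f_n\|_\infty\le e^{-2\lambda_{n+1}},\qquad\|f_{n+1}-f_n\|_\infty\le C\sqrt{\tau_n}.
\end{equation}
Hence $f_n$ converges uniformly to a continuous function $f_\infty\ge0$, with $f_\infty(0)\ge1/2$ for large $n_0$.

Since $p<3$, the widths of the sets $\Omega_n$ in $x$ are summable. So $\operatorname{supp}f_\infty\subset B_r\times\R^d$ for large $n_0$. If $p<1$, the widths in $v$ are summable too, and $\operatorname{supp}f_\infty\subset B_r\times B_r$.

\smallskip
\emph{Step 3. The solution.} For $t\ge t_n$, put $F_n(t)=E(t,t_n)f_n$ and $G_n=F_n+M_n+M_{n+1}$. We construct $W$ and a solution $u$ of \eqref{U} on $[0,T)$ such that
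\begin{equation}\label{ind}
\|u(t_n)-G_n(t_n)\|_\infty\le e^{-(1+b)\lambda_n}\qquad\text{for all }n\ge n_0 .
\end{equation}
Take $u(t_{n_0})=\Pi_{R'}f+(M_{n_0}+M_{n_0+1})(t_{n_0})$, with $R'$ so large that \eqref{ind} holds for $n=n_0$. This function has compact spectrum, so it extends backward to a smooth free solution on $[0,t_{n_0}]$. We take $W=0$ there.

Assume \eqref{ind} at rank $n$. We apply Lemma \ref{corr} with
\[
\lambda=\lambda_n,\qquad\zeta=\zeta_n,\qquad F=F_n,\qquad G=G_n,\qquad K=2\max\{q^p,p,1/p\}.
\]
Its hypotheses follow from \eqref{rate}, \eqref{dom} and \eqref{ind}, and its interval $J$ lies in $[t_n,t_{n+1}]$. We take the potential of the lemma on $J$, and $W=0$ on the rest of $[t_n,t_{n+1}]$. By the maximum principle, $\|(u-G_n)(t_{n+1})\|_\infty\le e^{-2\lambda_{n+1}}$. By \eqref{dom} and \eqref{tail},
\[
\|(G_n-G_{n+1})(t_{n+1})\|_\infty\le e^{-2\lambda_{n+1}}+2e^{-(1+2b)\lambda_{n+1}} .
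\]
These two bounds give \eqref{ind} at rank $n+1$. Finally, \eqref{ind} and \eqref{dom} show that $u(t_n)\to f_\infty$ uniformly.

\smallskip
\emph{Step 4. Return to \eqref{K}.} Define $g$ and $V$ by \eqref{appell}. We use \eqref{Wb} and the inequality $y^k\le(k!)^se^{sy^{1/s}}$, valid for $y\ge0$. For $t\in[t_n,t_{n+1}]$, they give
\[
|\partial_z^\beta V|\le C(C\lambda_n^{s'})^{|\beta|}e^{-b\lambda_n/2}
\le CA^{|\beta|}(|\beta|!)^s\exp\Big(C_A\lambda_n^{s'/s}-\frac b2\lambda_n\Big).
\]
The constants do not depend on $\beta$, $n$ or $n_0$. Since $s'<s$, we get $V\in G^s(A)$ for large $n_0$.

By \eqref{Wb}, every derivative of $W$ tends uniformly to $0$ as $t\to T$. So the extension of $V$ by zero is smooth, and
\begin{equation}\label{Vt}
|\partial_t^j\partial_z^\beta V(t,z)|\le C_{j,\beta}(1+|z|)^j .
\end{equation}
On each interval $[0,t_n]$, the function $u$ is bounded with all its derivatives. Hence $g$ is a Schwartz class solution there, and it agrees on $[0,T)$ with the solution of \eqref{K} in $C([0,T];L^2)$. Therefore
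\[
g(T)=\lim_{n\to\infty}g(t_n)=\Gamma(T)f_\infty,
\]
which has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{decay}(b), $g(T)$ is continuous, and it is analytic when $s=1$. This proves (i) and the sufficiency in (iii).

Let $1<s\le2$, so that $G^s(A)\subset G_x^2(A)$. Suppose that $g(T)=0$ in $\omega$. We normalize $\mathcal M=1$ and apply \eqref{chain} for all $r>0$ and $n\ge1$. It shows that $g(T)$ vanishes on $\pi(\omega)\times\R^d$, where $\pi(x,v)=x$. By continuity, $g(T)=0$ if $\pi(\omega)$ is dense.

For the necessity, note that the change of variables $(x,v)\mapsto(x-x_0+(T-t)v_0,v-v_0)$ preserves the Kolmogorov operator and the class $G^s(A)$. So the examples of Theorem \ref{cex} can be centred at any point $(x_0,v_0)$. If $\pi(\omega)$ is not dense, we place the cylinder $B_r\times\R^d$ outside $\omega$, for small $r$. If $s>2$ and $\omega$ is not dense, we place $B_r\times B_r$ outside $\omega$.
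\end{proof}

\begin{proof}[Proof of Corollary \ref{aut}]
The position of a fast particle will serve as a clock. Let $\widetilde V(t,z')$ and $\widetilde g(t,z')$ be given by Theorem \ref{cex} in dimension $d-1$, with $s=3$ and $r=1/2$. Take a real $\chi_1\in C^\infty(\R)$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take a real $\chi_2\in C_c^\infty(\R^{2d-2})$ with $\chi_2(0)=1$. Set
\[
V(x_1,v_1,z')=\chi_1(v_1)\,\chi_2(z'/v_1)\,\widetilde V(x_1/v_1,z').
\]
On the support of $V$, we have $|z'|\le Cv_1$, and every derivative of $x_1/v_1$ of positive order is $O(1/v_1)$. By \eqref{Vt}, all derivatives of $V$ are bounded.

Let $\Gamma_1(t,x_1,v_1)$ be a Gaussian solution of the free Kolmogorov equation with $d=1$, normalized by $\|\Gamma_1(T)\widetilde g(T)\|=1$. Let $g_k$ solve \eqref{K} with initial datum $\Gamma_1(0,x_1,v_1-k)\widetilde g(0,z')$. The function $g_k(t,x_1+kt,v_1+k,z')$ has initial datum $\Gamma_1(0)\widetilde g(0)$. It solves \eqref{K} with the potential $V(x_1+kt,v_1+k,z')$, which converges to $\widetilde V(t,z')$ boundedly and pointwise as $k\to\infty$.

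By the Duhamel formula and dominated convergence, this function tends to $\Gamma_1\widetilde g$ in $C([0,T];L^2)$. The translation leaves $\omega$ invariant, and $\widetilde g(T)$ vanishes for $|z'|>1$. The corollary follows.
\end{proof}

\end{document}
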